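# Sharp conditions for strong model selection consistency of the EAS approach in multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *epsilon admissible subsets* (EAS) generalized fiducial distribution of Koner and Williams for variable selection in multivariate regression. We prove a finite-sample bound, valid for every design, on the total mass of the wrong models. The bound contains their strong consistency theorem and removes its redundancy condition. It also lets the number of responses grow, the tuning parameter $\epsilon$ vanish, and the candidate models have size proportional to $n$. For Gaussian designs and $\epsilon$ below a constant, we find the exact boundary between convergence of the true model's probability to one and to zero. For small models the boundary is $n\epsilon=4\log p$. For $p=n^a$ and fixed $\epsilon$, it is a maximal model size of $n/(2a-1)$.

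## 1. Introduction

When several correlated responses are regressed on many predictors, a probability distribution over subsets of predictors is more informative than a single selected subset. Such a distribution is *strongly consistent* if the mass of the true subset tends to one. The EAS approach constructs one without a prior or a penalty. It restricts a generalized fiducial (GF) distribution to coefficients whose fit cannot be reproduced, up to a tolerance $\epsilon$, with fewer predictors.

Koner and Williams [1, Theorem 4.10] establish strong consistency of EAS with $n$ observations, $p$ predictors and $q$ responses. There, $q$ and $\epsilon$ are fixed, only models of size at most $n^\alpha$ compete, and $\log p=o(n^{1-\alpha})$. They also require a signal above about $36qn\epsilon$, and a *redundancy* condition that limits the correlation between true and false predictors.

We improve this theorem in four ways.

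1. The redundancy condition is removed. A margin between the true model and models of no larger size is enough.
2. The signal constant $36q$ becomes $2$, which is the best constant valid for all designs.
3. The result is a finite-sample inequality. It allows growing $q$, and under a sparse eigenvalue bound it allows $\epsilon$ of order $(q+\log p)/n$. It also covers the plug-in approximation used for computation in [1].
4. For Gaussian designs we prove a matching converse. This locates the boundary of consistency, constant included, jointly in $\epsilon$, $p$ and the maximal model size.

The other EAS consistency theorems known to us concern univariate regression [2] and vector autoregression [3]. The former assumes a redundancy condition, a true model of polylogarithmic size, and the cap $n^\alpha$. We know of no earlier converse. Margins like ours appear in [2, 4] and, for best subset selection, in [5]. The closest Bayesian analogue is the nonlocal prior, for which [6] proves consistency when the scale parameter is of larger order than $\log p$.

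Several tools are borrowed. Summing expected probabilities over wrong models follows [7]. The converse uses a second moment argument of the kind developed for sparse regression codes [8]. We strengthen it by concentration, an idea of Frieze [9], and transfer properties from a planted model as in [10].

Section 2 recalls the method and Section 3 states the results. Appendix A collects distributional facts, and Appendix B contains the proofs.

## Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The rows of $X\in\mathbb R^{p\times n}$ are $x_1,\dots,x_p$. For $M\subseteq\{1,\dots,p\}$, the matrix $X_M$ consists of the rows in $M$, and $H_M$ is the projection onto their span. We write $m=|M|$. The subscript $o$ refers to the true model $M_o$, and $s=|M_o|\ge1$. The $j$th column of a coefficient matrix $B$ is $B_j$.

We use $\mathbb P_y,\mathbb E_y$ for the sampling distribution and $\mathbb E$ for the GF expectation. "With high probability" means with probability tending to one. Finally,
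$$L_d=\log\binom pd,\qquad \mathcal I(v)=v-1-\log v .$$

## 2. Methodology

The data are
$$Y=B^0X_o+V^{1/2}U\in\mathbb R^{q\times n},$$
where $U$ has independent $N(0,1)$ entries, $V$ is positive definite, and $X_o$ has full row rank. Put $\widehat\Sigma_M=Y(I-H_M)Y^\top$, and let $\widehat B_M$ be the least squares estimator in model $M$.

**Definition 2.1** ([1]). For $B\in\mathbb R^{q\times m}$, set $h_\epsilon(B)=1$ if $m<n-q$ and
$$\|\widehat\Sigma_M^{-1/2}(BX_M-B'X)\|^2\ge2\epsilon$$
for every $B'\in\mathbb R^{q\times p}$ with fewer than $m$ nonzero columns. Otherwise set $h_\epsilon(B)=0$. When $h_\epsilon(B)=1$, we call $B$ and its fit $BX_M$ *admissible*.

The GF probability $r_\epsilon(M\mid Y)$ is proportional to
$$w(M)=\Gamma_q\Big(\frac{n-m}2\Big)\pi^{qm/2}(\det\widehat\Sigma_M)^{-(n-m-q)/2}\,\mathbb E[h_\epsilon(B)],\tag{1}$$
where $B$ has the matrix $t$ distribution $T_{q,m}(n-m-q+1,\widehat B_M,\widehat\Sigma_M,(X_MX_M^\top)^{-1})$. Rank-deficient models have weight zero. The *plug-in* version replaces $\mathbb E[h_\epsilon(B)]$ by $h_\epsilon(\widehat B_M)$. For a cap $K\ge s$, we study
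$$r_{\epsilon,K}=\frac{w(M_o)}{\sum_{|M|\le K}w(M)}.$$
The main theorem of [1] concerns $K=n^\alpha$.

The function $h_\epsilon$ is invariant under invertible linear maps of the response. We therefore work with
$$Z=V^{-1/2}Y,\qquad B^*=V^{-1/2}B^0,\qquad \widehat Z_M=ZH_M,\qquad S_M=Z(I-H_M)Z^\top .$$
The signal missed by $M$ is $\Delta_M=\|B^*X_o(I-H_M)\|^2$.

## 3. Theoretical results

All quantities may depend on $n$ unless declared fixed. We begin with a deterministic design, and fix $\delta\in(0,1/10]$.

**Condition 3.1** (*Dimensions*). $q\le\delta^2n/4$ and $K+2s+q\le(1-\delta)n$.

**Condition 3.2** (*Identifiability*). There is $b\ge1$ such that, for every $M\ne M_o$ with $|M|\le s$,
$$\sqrt{\Delta_M}\ge(1+\delta)\sqrt{2n\epsilon}+6\sqrt{|M_o\setminus M|\,(q+\log s+b)} .$$

These conditions make the true model admissible. Put $\eta_n=2e^{-b}+2e^{-\delta^2n/8}$.

**Lemma 3.3.** *Assume Conditions 3.1 and 3.2. There is an event $\mathcal E$ with $\mathbb P_y(\mathcal E)\ge1-\eta_n$ on which:*

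*(a) the eigenvalues of $S_o$ lie in $[n/2,2n]$;*

*(b) $\|S_o^{-1/2}\widehat Z_o(I-H_M)\|^2\ge2\epsilon$ for all $M\ne M_o$ with $|M|\le s$;*

*(c) $\mathbb E[h_\epsilon(B)]\ge1-\eta_n$ in the model $M_o$.*

The next lemma replaces the redundancy condition. A wrong model may be admissible, but its admissible fits are then far from the fit of the true model. For $M\ne M_o$, write
$$T=M\cap M_o,\qquad J=M\cup M_o,\qquad D=J\setminus T,\qquad d=d(M)=|D| .$$
Let $\Omega_M=X_D(I-H_T)X_D^\top$. Let $\phi_M$ be the largest $\phi\in[0,1]$ with $\Omega_M\succeq\phi\operatorname{diag}(\Omega_M)$, and set
$$\gamma_M=\max\{1,d\phi_M\}.$$
Thus $\gamma_M\ge1$ for every design. Also, $\phi_M$ is at least the smallest eigenvalue of the Gram matrix of the normalized rows of $X_J$.

**Lemma 3.4.** *On $\mathcal E$, every admissible standardized fit $\mu$ of a model $M\neq M_o$ with $|M|\le K$ satisfies*
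$$\|S_J^{-1/2}(\mu-\widehat Z_o)(I-H_T)\|^2\ge2\epsilon\gamma_M .$$

For our first main result, put
$$\omega=(4/\delta)^{3q/2}e^{|\log\det V|/2},\qquad \nu_d=(1-\delta)n-s-q-d .$$

**Theorem 3.5.** *Under Conditions 3.1 and 3.2,*
$$\mathbb E_y[1-r_{\epsilon,K}]\le2\eta_n+3\Psi,\qquad 
\Psi=\sum_{M\ne M_o,\ |M|\le K}\omega^{d(M)}\Big(1+\frac{\epsilon\gamma_M}2\Big)^{-\nu_{d(M)}/2}.$$
*The same bound holds for the plug-in version.*

**Corollary 3.6.** *Suppose that $K\le n/6$, $q\le\delta^2n/4$, and Condition 3.2 holds with $b\to\infty$. Let $\phi_*\ge0$ be the minimum of $\phi_M$ over the models in $\Psi$. There is $c_\delta>0$ such that $r_{\epsilon,K}\to1$ in probability whenever*
$$K\,(q+\log p+|\log\det V|+b)\le c_\delta\,n\log\big(1+\epsilon\max\{1,\phi_*K\}\big).\tag{2}$$

Corollary 3.6 contains Theorem 4.10 of [1]. In that setting, (2) holds with $K=\lfloor n^\alpha\rfloor$ and $b=\log n$, since its left side is $o(n)$. Their admissibility condition gives $\Delta_M>36q(n-s)\epsilon$ for $|M|<s$. Their redundancy condition says that each $M\not\subseteq M_o$ with $m\le n^\alpha$ has an element $j$ with
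$$\|B^0X_o(H_M-H_{M\setminus j})\|^2<\lambda_{\min}(V)(n-m)\epsilon/9 .$$
Applied only to $m=s$, it gives $\Delta_M>(36q-1/9)(n-s)\epsilon$. Condition 3.2 follows for large $n$.

The gain is substantial even for $s=1$. The two conditions of [1] then force every false predictor to have absolute uncentered correlation below $1/(18\sqrt q)$ with the true one. If $\Delta_\emptyset\asymp n$, Condition 3.2 holds for small fixed $\epsilon$ whenever these correlations are bounded away from $\pm1$.

The constant $2$ in Condition 3.2 cannot be lowered.

**Proposition 3.7.** *Fix $\epsilon>0$ and $\eta\in(0,1)$. There are designs with $q=1$, $V=1$, and fixed $p$ and $K=s$, such that $\Psi\to0$ and $\Delta_M\ge2(1-\eta)n\epsilon$ for all $M\ne M_o$ with $|M|\le s$, but $r_{\epsilon,K}\to0$ in probability.*

We next show that the sum $\Psi$ gives the exact boundary for a Gaussian design. Sampling probabilities now include the randomness of $X$.

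**Condition 3.8** (*Gaussian design*). The entries of $X$ are independent $N(0,1)$ variables, independent of $U$. Both $q$ and $V$ are fixed, $p/n\to\infty$, and $s\log p=o(n)$. For some fixed $c\in(0,1)$, we have $s<K\le(1-c)n$ and
$$\min_{j\in M_o}\|B^*_j\|\ge(1+c)\sqrt{2\epsilon}+7\sqrt{(\log s+c\log p)/n}.$$

Define
$$F(u)=\min_{0<\phi\le1}\{\log(1+u\phi)+\mathcal I(\phi)\}=\phi_u-1-2\log\phi_u,\qquad \phi_u=\frac2{1+\sqrt{1+4u}},$$
where $\phi_u$ is the minimizer, and put
$$R(K)=\max_{1\le d\le K}\frac{2\log\binom pd}{(n-d)\,F(\epsilon d/2)} .$$

**Theorem 3.9.** *Assume Condition 3.8.*

*(i) If $\limsup R(K)<1$, then $r_{\epsilon,K}\to1$ in probability.*

*(ii) There is $\epsilon_0=\epsilon_0(q,V,c)>0$ such that, if $\epsilon\le\epsilon_0$ and $\liminf R(K)>1$, then $r_{\epsilon,K}\to0$ in probability.*

The function $F$ is increasing and concave. It satisfies
$$F(u)\sim u\ \ (u\to0),\qquad \log(1+u)-1\le F(u)\le\log(1+u).\tag{3}$$
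These properties give the following special cases.

| Regime | Limit of $R(K)$ | Boundary |
|---|---|---|
| $K\log p=o(n)$, $n\epsilon/\log p\to\rho$ | $4/\rho$ | $n\epsilon=4\log p$ |
| $\log p=n^{1-\alpha}$, fixed $\epsilon\le\epsilon_0$, $K\sim\kappa n^\alpha\log n$ | $2\kappa/\alpha$ | $K=\frac\alpha2n^\alpha\log n$ |
| $p=n^a$ with $a>1$, fixed $\epsilon\le\epsilon_0$, $K\sim\kappa n$ | $2(a-1)\kappa/(1-\kappa)$ | $K=n/(2a-1)$ |

Since $r_\epsilon(M_o\mid Y)\le r_{\epsilon,K}$, the uncapped probability of the true model tends to zero in the last two regimes when $\epsilon$ is small. A cap on the model size is therefore necessary in general.

In the first regime, with $\log s=o(\log p)$ and suitable $\epsilon$, squared coefficients of size $(8+\eta)\log p/n$ suffice for any $\eta>0$. For $q=1$, no method can improve the order $\log p/n$ [11].

## 4. Concluding remarks

Admissibility separates the fits of different models, so redundancy need not be assumed. Under a Gaussian design, EAS is consistent when this separation outweighs the number of competitors, and for $\epsilon\le\epsilon_0$ it fails when the reverse holds.

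Theorem 3.9 leaves open the critical case $R(K)\to1$, and the converse for large $\epsilon$ or growing $q$. All of our results assume Gaussian errors.

## Appendix A. The generalized fiducial distribution in standardized form

We use the following standard facts. See [12, Corollary 5.35] for (F1) and [13, Sections 3.2 and 10.5] for (F3). Fact (F2) is Chernoff's bound.

**(F1)** For $k\le N$, all singular values of a $k\times N$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

**(F2)** $P(\chi^2_N>x)\le2^{N/2}e^{-x/4}$, and $P(\chi_N^2\le Nv)\le e^{-N\mathcal I(v)/2}\le(ev)^{N/2}$ for $0<v\le1$.

**(F3)** Let $W\sim\mathrm{Wishart}_k(N,I)$ with $N\ge k$. Then $1/(v^\top W^{-1}v)\sim\chi^2_{N-k+1}$ for a unit vector $v$, and $\det W$ is distributed as a product of independent $\chi^2_{N-i+1}$ variables, $1\le i\le k$. If $W'\sim\mathrm{Wishart}_k(l,I)$ is independent of $W$, then $\det W/\det(W+W')$ has Wilks' law $\Lambda(k,N,l)$. This is the law of a product of independent $\mathrm{Beta}((N-i+1)/2,l/2)$ variables, and is the constant $1$ if $l=0$.

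**Lemma A.1.** *If $\Lambda\sim\Lambda(q,N,l)$ and $0\le2t<N-q$, then $E\Lambda^{-t}\le\{N/(N-q-2t)\}^{ql/2}$.*

*Proof.* The digamma function $\psi$ is concave, and $\log(x-\frac12)\le\psi(x)\le\log x$ for $x>\frac12$. For the factor with $a=(N-i+1)/2$, the logarithm of the moment is
$$\int_0^{l/2}\{\psi(a+y)-\psi(a-t+y)\}\,dy\le\frac l2\log\frac a{a-t-1/2}\le\frac l2\log\frac N{N-q-2t}.\qquad\square$$

Remove from (1) the factor $(\det V)^{-(n-q)/2}$, which is common to all models. Then $w(M)=\bar w(M)\,\mathbb E[h_\epsilon]$, where
$$\bar w(M)=\Gamma_q\Big(\frac{n-m}2\Big)(\pi^q\det V)^{m/2}(\det S_M)^{-(n-m-q)/2}.$$
From now on $B$ denotes standardized coefficients. By the matrix $t$ representation [14, Theorem 4.2.1], the GF fit $\mu=BX_M$ can be written as
$$\mu=\widehat Z_M+S_M^{1/2}W^{-1/2}GH_M ,\tag{4}$$
where $W\sim\mathrm{Wishart}_q(n-m,I)$ and the $q\times n$ standard Gaussian matrix $G$ are independent.

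For $T\subseteq M$, let $R_T(\mu)=(Z-\mu)(I-H_T)(Z-\mu)^\top$. Substituting (4) gives
$$R_T(\mu)=S_M^{1/2}\{I+W^{-1/2}G(H_M-H_T)G^\top W^{-1/2}\}S_M^{1/2}.$$
Hence, under the GF distribution,
$$\det S_M/\det R_T(\mu)\sim\Lambda(q,n-m,m-|T|).\tag{5}$$
Writing out the matrix $t$ density gives
$$\frac{w(M)}{\Gamma_q(n/2)}=(\det V)^{m/2}\{\det S_M\det(X_MX_M^\top)\}^{q/2}\int h_\epsilon(B)\{\det R_\emptyset(BX_M)\}^{-n/2}\,dB.\tag{6}$$

Finally,
$$\frac{\bar w(M)}{\bar w(M_o)}=\rho_M\Big(\frac{\det S_o}{\det S_M}\Big)^{(n-m-q)/2},\qquad 
\rho_M=\frac{\Gamma_q(\frac{n-m}2)}{\Gamma_q(\frac{n-s}2)}(\pi^q\det V\det S_o)^{(m-s)/2}.\tag{7}$$
By the mean value theorem, the gamma ratio equals $\prod_{i\le q}e^{-(m-s)\psi(a_i)/2}$ for intermediate points $a_i$. Under Condition 3.1 and for $m\le K$, we have $e^{\psi(a_i)}\in[\delta n/2,n/2]$. So, when the eigenvalues of $S_o$ lie in $[n/2,2n]$,
$$|\log\rho_M|\le\tfrac12|m-s|\{q\log(4\pi/\delta)+|\log\det V|\}.\tag{8}$$

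## Appendix B. Proofs of lemmas and theorems

### Proof of Lemma 3.3

Put $r_k^2=k(q+\log s+b)$. Let $\mathcal E$ be the event that the eigenvalues of $S_o$ lie in $[n/2,(1+\delta)^2n]$ and that
$$\|U(H_o-H_T)\|\le2r_{s-|T|}\quad\text{for all }T\subsetneq M_o .$$
Since $s\le n/3$, (F1) with $t=\delta\sqrt n/2$ shows that the first requirement fails with probability at most $2e^{-\delta^2n/8}$. By (F2), the second fails with probability at most $\sum_{k\ge1}s^k2^{qk/2}e^{-r_k^2}\le2e^{-b}$. This proves the probability bound and (a).

For $M\ne M_o$ with $m\le s$, put $k=|M_o\setminus M|\ge1$. We have $H_o(I-H_M)=(H_o-H_T)(I-H_M)$. Therefore, on $\mathcal E$,
$$\|S_o^{-1/2}\widehat Z_o(I-H_M)\|\ge\frac{\sqrt{\Delta_M}-2r_k}{(1+\delta)\sqrt n}\ge\sqrt{2\epsilon}+\frac{3r_k}{\sqrt n},$$
which gives (b).

Now take the pair $(W,G)$ in (4) for the model $M_o$. With GF probability at least $1-\eta_n$, it satisfies the same requirements as $(S_o,U)$. In that case, replacing $\widehat Z_o$ by $\mu$ changes the norm above by at most $2\sqrt2\,r_k/\sqrt n$, simultaneously for all $M$. So $\mu$ is admissible, which gives (c). $\square$

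### Proof of Lemma 3.4

Almost surely $S_J$ is invertible, and $S_J\preceq S_M$ and $S_J\preceq S_o$. Write $Q=(\mu-\widehat Z_o)(I-H_T)$.

Suppose $m>s$. Then $\mu-Q$ is a fit from the smaller model $M_o$, so admissibility gives $\|S_M^{-1/2}Q\|^2\ge2\epsilon$. Suppose instead $m\le s$. Then $\widehat Z_o+Q$ is a fit from $M$, so Lemma 3.3(b) gives $\|S_o^{-1/2}Q\|^2\ge2\epsilon$. In both cases $\|S_J^{-1/2}Q\|^2\ge2\epsilon$.

Next write $Q=\widetilde BX_D(I-H_T)$. For $j\in M\setminus M_o$, the column $\widetilde B_j$ is the coefficient of $x_j$ in $\mu$. For $j\in M_o\setminus M$, it is minus the coefficient of $x_j$ in $\widehat Z_o$.

If $j\in M\setminus M_o$, then $\mu-\widetilde B_jx_j(I-H_T)$ is a fit from $M\setminus\{j\}$. Admissibility therefore gives
$$\|S_J^{-1/2}\widetilde B_j\|^2(\Omega_M)_{jj}\ge2\epsilon .$$
Lemma 3.3(b) gives the same inequality for $j\in M_o\setminus M$. Consequently,
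$$\|S_J^{-1/2}Q\|^2=\operatorname{tr}(S_J^{-1}\widetilde B\Omega_M\widetilde B^\top)\ge2\epsilon d\phi_M .\qquad\square$$

### Proof of Theorem 3.5

We may assume $\eta_n\le1/2$, so that $w(M_o)\ge\bar w(M_o)/2$ on $\mathcal E$. Fix a full-rank $M\ne M_o$ with $m\le K$. Put
$$l=|M\setminus M_o|,\qquad u=\epsilon\gamma_M/2,\qquad\Lambda=\det S_J/\det S_o .$$
Since $J\supseteq M_o$, we have $\Lambda\sim\Lambda(q,n-s-l',l')$, where $l'=\operatorname{rank}X_J-s\le l$. Let $\mathcal E_M=\{\Lambda^{-1}\le1+u\}$.

We use twice the inequality $\det(I+QQ^\top)\ge1+\|Q\|^2$, valid for any matrix $Q$. First, $S_o=S_J+(\widehat Z_J-\widehat Z_o)(\widehat Z_J-\widehat Z_o)^\top$. So on $\mathcal E_M$,
$$\|S_J^{-1/2}(\widehat Z_J-\widehat Z_o)\|\le\sqrt u .$$
This is half of the distance $2\sqrt u$ in Lemma 3.4. On $\mathcal E\cap\mathcal E_M$, the triangle inequality then shows that every admissible $\mu$ has
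$$\|S_J^{-1/2}(\mu-\widehat Z_J)(I-H_T)\|\ge\sqrt u .$$
Second, $R_T(\mu)=S_J+(\mu-\widehat Z_J)(I-H_T)(\mu-\widehat Z_J)^\top$. So every admissible $\mu$ satisfies
$$\det R_T(\mu)\ge(1+u)\det S_J .\tag{9}$$

Set
$$t_1=\frac{n-m-q}2,\qquad t=\frac{n-s-l-q}2-\frac{\delta n}4 .$$
Then $2t-t_1=\nu_d/2\ge0$ and $0<t\le t_1$. By Lemma A.1, both $\Lambda$ and the variable in (5) have moment of order $-t$ at most $C_l=(2/\delta)^{ql/2}$. Markov's inequality and (9) give
$$\mathbb E[h_\epsilon]\le C_l(1+u)^{-t}(\det S_M/\det S_J)^t .\tag{10}$$
Combine this with (7), and use $\det S_M\ge\det S_J$ and $t\le t_1$. On $\mathcal E\cap\mathcal E_M$,
$$\frac{w(M)}{\bar w(M_o)}\le\rho_MC_l(1+u)^{-t}\Lambda^{-t_1}\le\rho_MC_l(1+u)^{-\nu_d/2}\Lambda^{-t}.$$

Both $l$ and $|m-s|$ are at most $d$, so (8) gives $\rho_MC_l^2\le\omega^d$ on $\mathcal E$. Hence
$$\mathbb E_y\Big[\frac{w(M)}{w(M_o)};\ \mathcal E\cap\mathcal E_M\Big]\le2\omega^d(1+u)^{-\nu_d/2}.$$
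Also,
$$\mathbb P_y(\mathcal E_M^c)\le C_l(1+u)^{-t}\le\omega^d(1+u)^{-\nu_d/2}.$$
Since $1-r_{\epsilon,K}\le\min\{1,\sum_{M\neq M_o}w(M)/w(M_o)\}$, summing over $M$ proves the bound.

For the plug-in version, $w(M_o)=\bar w(M_o)$ on $\mathcal E$ by Lemma 3.3(b). Applying (9) to $\mu=\widehat Z_M$, for which $R_T(\mu)=S_M$, gives (10) for $h_\epsilon(\widehat B_M)$. The rest of the proof is unchanged. $\square$

### Proof of Corollary 3.6

Condition 3.1 holds, and every model in $\Psi$ has $d\le2K$ and $\nu_d\ge n/4$. Since $\gamma_M/2\ge\frac d{4K}\max\{1,\phi_*K\}$, concavity gives
$$\log(1+\epsilon\gamma_M/2)\ge\frac d{4K}\log(1+\epsilon\max\{1,\phi_*K\}).$$
Let $\lambda=q+\log p+|\log\det V|+b$. Then $\log(p\omega)\le C_\delta\lambda$ with $C_\delta=\frac32\log(4/\delta)$. At most $p^d$ models have $d(M)=d$. Taking $c_\delta=1/\{32(C_\delta+1)\}$ gives $\Psi\le\sum_{d\ge1}e^{-d\lambda}\to0$. $\square$

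### Proof of Proposition 3.7

Choose $0<a<\sqrt{2\epsilon}$ and $t>0$ with $a^2t^2/(1+t^2)\ge2(1-\eta)\epsilon$. Take orthogonal vectors $x_1,\dots,x_s,v$ of squared norm $n$. Set $p=s+1$ and $x_{s+1}=\sum_{j\le s}x_j+tv$. Let $M_o=\{1,\dots,s\}$, with all coefficients equal to $a$.

A model omitting $k\ge1$ true predictors has $\Delta_M\ge na^2kt^2/(k+t^2)\ge2(1-\eta)n\epsilon$. Also $\Psi\to0$, because $p$ and $\epsilon$ are fixed.

In the model $M=\{s+1\}$, the ratio $S_M/n$ converges to a limit below $1+a^2t^2$. By (4), $\|\mu\|^2/n\to a^2s^2/(s+t^2)$. For large fixed $s$, it follows that $\mathbb E[h_\epsilon]\to1$. Then (7) gives $w(M)\ge(1+a^2t^2)^{-n/2}\bar w(M_o)$ with high probability.

In $M_o$, admissibility requires $|B_j|\ge\sqrt{2\epsilon S_o/n}$ for all $j$, while the least squares coefficients tend to $a$. With high probability it therefore requires
$$R_\emptyset(\mu)/S_o\ge x:=1+s(\sqrt{2\epsilon}-a)^2/2 .$$
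By (5) and Lemma A.1, $w(M_o)\le O(1)\,x^{-n/4}\bar w(M_o)$. It remains to choose $s$ so that $x>(1+a^2t^2)^2$. $\square$

### Proof of Theorem 3.9

It suffices to argue along subsequences. We may thus assume that $n\epsilon/\log p\to\rho\in[0,\infty]$, and that either $s=o(K)$ or $K=O(s)$.

If $k\log p=o(n)$, then $R(k)\to4/\rho$. Indeed, $d=1$ gives the lower bound, while (3), monotonicity of $F$ and $L_d\le d\log p$ give the upper bound. If $s=o(K)$, then $R(K+s)\le(1+o(1))R(K-s)$, because $L_d/d$ is nonincreasing. In either case we may replace $R(K)$ by $R(K+s)$ in (i), and by $R(K-s)$ in (ii).

By (F1) and a union bound, the following event $\mathcal D$ has probability tending to one: for every set of at most $2s+1$ rows of $X$, all eigenvalues of the Gram matrix are $n(1+o(1))$, uniformly.

#### Part (i)

Take a small fixed $\delta<c$. On $\mathcal D$, for $|M|\le s$,
$$\Delta_M\ge(1-o(1))\,n\,|M_o\setminus M|\min_j\|B_j^*\|^2 .$$
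So Conditions 3.1 and 3.2 hold for large $n$, with $b=c\log p-q$. By Theorem 3.5, it remains to show $E[\Psi;\mathcal D]\to0$.

We have $\Omega_M\sim\mathrm{Wishart}_d(n-|T|,I)$, and $\phi_M\ge\lambda_{\min}(\Omega_M)/\{(1+\delta)n\}$ on $\mathcal D$. Take a $\sqrt\delta$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\sqrt\delta)^d$ points. One of them has squared inner product at least $1-\delta$ with the top eigenvector of $\Omega_M^{-1}$. Hence
$$\lambda_{\min}(\Omega_M)\ge(1-\delta)\min_{v\in\text{net}}(v^\top\Omega_M^{-1}v)^{-1}.$$
By (F3), each variable in this minimum is $\chi^2_N$, with $N=n-|T|-d+1$.

Put $u=\epsilon d/2$ and $u'=u(1-\delta)N/\{(1+\delta)n\}$. With $\zeta=\min\{1,\chi_N^2/N\}$, the definition of $F$ gives
$$\log(1+u'\chi^2_N/N)\ge F(u')-\mathcal I(\zeta).$$
By (F2), $N\mathcal I(\zeta)/2$ is stochastically dominated by a standard exponential variable. Since $\nu_d\le(1-\delta)N$, we obtain
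$$E\big[(1+\epsilon\gamma_M/2)^{-\nu_d/2};\mathcal D\big]\le\delta^{-1}(3/\sqrt\delta)^d\,e^{-\nu_dF(u')/2}.$$

For large $n$, we have $\nu_d\ge(1-4\delta/c)(n-d)$. We also have $F(u')\ge(1-4\delta)F(u)$, for the following reasons.

- If $d\le\delta n$, then $u'\ge(1-4\delta)u$, and concavity applies.
- If $d>\delta n$, then $u'\ge cu/4$. Moreover $u\to\infty$ uniformly, because $R(1)<1$ implies $n\epsilon>4\log p$. So (3) applies.

Choose $\delta$ small enough that $\nu_dF(u')/2\ge(1+\eta)L_d$ for some $\eta>0$ and all $d\le K+s$. At most $e^{L_d}$ models have $d(M)=d$, and $e^{L_d}\ge(p/n)^d$. For a constant $C$, therefore,
$$E[\Psi;\mathcal D]\le\sum_{d\ge1}\{C(n/p)^\eta\}^d\to0 .$$

#### Part (ii), Case 1: $\rho<4$

Here one false predictor suffices. For $j\notin M_o$, put $\tilde x_j=x_j(I-H_o)$. Given $(U,X_o)$, the vectors $S_o^{-1/2}U\tilde x_j^\top$ are independent and standard Gaussian. Choose $j$ to maximize their norm, and set
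$$M=M_o\cup\{j\},\qquad v=\tilde x_j/\|\tilde x_j\|,\qquad z=Uv^\top .$$
With high probability, $\mathcal D$ holds, $\|z\|^2=(2+o(1))\log p$, and both $S_o$ and $S_M=S_o-zz^\top$ equal $n(I+o(1))$. By (7) and (8), $\bar w(M)/\bar w(M_o)\ge p^{1-o(1)}$.

In (4), put $\Xi=S_M^{1/2}W^{-1/2}$ and $g=Gv^\top$. The GF coefficients of $x_j$ and of $X_o$ are, respectively,
$$B_j=\frac{z+\Xi g}{\|\tilde x_j\|}\qquad\text{and}\qquad B^*+(U+\Xi G-B_jx_j)X_o^\top(X_oX_o^\top)^{-1}.$$
Choose $\theta\in(0,1)$ with $(1+\theta)^2>\rho$. The event $\|g-\theta z\|\le1$ has GF probability at least $p^{-\theta^2-o(1)}$, and it is independent of $(W,GH_o)$.

Put $r^2=\log s+c\log p$. By (F2), with high probability all columns of $UX_o^\top(X_oX_o^\top)^{-1}$ have norm at most $(2+o(1))r/\sqrt n$. With high GF probability the same holds for $G$ in place of $U$, and $\Xi=I+o(1)$. On $\mathcal D$, we have $\|x_jX_o^\top(X_oX_o^\top)^{-1}\|=o(1)$.

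On the intersection of these events, $\|B_j\|^2\sim2(1+\theta)^2\log p/n$, and each true coefficient moves by at most $5r/\sqrt n$. So all $s+1$ columns of $B$ have squared norm at least $2(1+\eta)\epsilon$, for some fixed $\eta>0$. Every smaller model omits one of these columns, so $\mathcal D$ implies that $B$ is admissible. Thus
$$w(M)/w(M_o)\ge p^{1-\theta^2-o(1)}\to\infty .$$

#### Part (ii): preparation for $\rho\ge4$

There are $\eta>0$ and $l\le K-s$ with
$$2L_l\ge(1+\eta)(n-l)F(\epsilon l/2).\tag{11}$$
Pass to a subsequence with $\epsilon l/2\to u\in[0,\infty]$. If $u<\infty$, then $\rho\ge4$ gives $l\log p=O(n)$, so $l=o(n)$. If $u=0$, then (3) and (11) would give $\rho\le4/(1+\eta)$. Hence $u>0$. Now (11) shows that $l\log p/n$ is bounded below, so $s=o(l)$.

We consider models $M=M_o\cup A$, where $A$ consists of $l$ false predictors. Pad $B^*$ with zero columns, and let $\sigma_j$ be the sign of $B^*_{1j}$, with $\sigma_j=1$ at zero. For $\tau,\zeta>0$, let $\mathcal B$ be the box of matrices $B=B^*+E\in\mathbb R^{q\times m}$ with
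$$\sigma_jE_{1j}\in[\tau,\tau+\zeta],\qquad E_{ij}\in[0,n^{-1/2}]\quad(i\ge2).$$
Given fixed $\phi\in(0,1]$ and $\kappa\in(0,1)$, call $A$ *regular* if both of the following hold. They depend only on $X$.

- **(R1)** The eigenvalues of $X_MX_M^\top/n$ lie in $[\phi c^2/16,\,9]$.
- **(R2)** On at least half of $\mathcal B$ by volume, the first row $z$ of $B$ satisfies
$$\min_{|M'|=m-1}\|zX_M(I-H_{M'})\|^2\ge\kappa(n-m)\tau^2 .$$

**Lemma B.1.** *For each $C_0>0$ there is $\epsilon_1(c,\phi,C_0)>0$ with the following property. Suppose $\log p=o(n)$, $p\ge2n$, $\epsilon\le\epsilon_1$, $s\le l\to\infty$, $m\le(1-c)n$, and*
$$L_k\le\tfrac12(n-m)\log(1+\epsilon k)+C_0n\qquad(1\le k\le m).\tag{12}$$
*Let the columns of $X$ be independent $N(0,\Gamma)$, where $\Gamma=I-(1-\phi)1_A1_A^\top/l$. Then, for some $c_1>0$ and all large $n$, $A$ is regular with probability at least $1-e^{-c_1n}$.*

*Proof.* Since $\phi I\preceq\Gamma\preceq I$, (R1) follows from (F1) with $t=c\sqrt n/4$.

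Fix $B\in\mathcal B$ and $M'$ of size $m-1$. Put $D=M\setminus M'$ and $k=|D|\ge1$. For each $k$ there are at most $\binom mk\binom p{k-1}$ such models.

Given $X_{M'}$, the squared norm in (R2) is distributed as $\sigma^2\chi^2_{n-m+1}$. Here $\sigma^2$ is the conditional variance of $\sum_{j\in D}z_jX_{j1}$ given the coordinates in $M'$. Conditioning on all coordinates outside $D$ can only lower this variance. With $\theta=1/\phi-1$ we have $\Gamma^{-1}=I+\theta1_A1_A^\top/l$, so
$$\sigma^2\ge z_D\{(\Gamma^{-1})_{DD}\}^{-1}z_D^\top\ge\frac{k\tau^2}{1+\theta k/l}.$$
The inequality for $M'$ therefore fails with probability at most $P(\chi^2_{n-m}\le(n-m)\kappa_k)$, where, for large $n$,
$$\kappa_k=\kappa\Big(\frac1k+\frac\theta l\Big)\le\min\Big\{\frac{1+\kappa}2,\ \frac{1+2\theta}k\Big\}.$$

For $k>k_0$, (F2) and (12) bound the sum over these models by
$$2^ne^{C_0n}\{e(1+2\theta)(k_0^{-1}+\epsilon_1)\}^{(n-m)/2}.$$
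This is at most $e^{-n}$ for suitable $k_0$ and $\epsilon_1$ depending only on $c,\phi,C_0$. For $k\le k_0$ there are $e^{o(n)}$ models, and each fails with probability at most $\exp\{-cn\mathcal I((1+\kappa)/2)/2\}$.

So the failure probability is exponentially small, uniformly in $B$. Fubini's theorem and Markov's inequality give (R2). $\square$

Regularity yields a lower bound on $w(M)$. Write $Q_{i\cdot}$ for the $i$th row of a matrix $Q$. By Cauchy–Schwarz, $\|S_M^{-1/2}Q\|^2\ge\|Q_{1\cdot}\|^2/(S_M)_{11}$. The matrices in (R2) are therefore admissible if
$$\kappa(n-m)\tau^2\ge2\epsilon(S_M)_{11}.\tag{13}$$
With high probability $w(M_o)/\Gamma_q(n/2)\le n^{-qn/2}e^{o(n)}$, because $S_o/n\to I$ and $s\log n=o(n)$.

Now apply (6), (R1) and Hadamard's inequality, noting that $\mathcal B$ has volume $\zeta^mn^{-(q-1)m/2}$. Every regular $A$ satisfying (13) and $\det S_M\ge1$ has
$$\frac{w(M)}{w(M_o)}\ge e^{-C_1m-o(n)}(n\zeta^2)^{m/2}\min_{\mathcal B}\prod_{i=1}^q\Big(\frac{\|U_{i\cdot}-E_{i\cdot}X_M\|^2}n\Big)^{-n/2},\tag{14}$$
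where $C_1$ depends only on $q,V,c,\phi$.

#### Part (ii), Case 2: $\rho\ge4$ and $u=\infty$

Here the typical supersets together outweigh $M_o$. Take $\phi=1$, $\kappa=1/2$ and $\zeta^2=\tau^2=8\epsilon/c$. With high probability $\|U_{i\cdot}\|^2\le2n$ for all $i$. Then (13) holds, since $(S_M)_{11}\le\|U_{1\cdot}\|^2$.

For any $l\ge s$, (R1) bounds the base of the first factor of the product in (14) by a constant times $1+\epsilon l$. It bounds the other bases by a constant. Also $n\zeta^2\ge1+\epsilon l$. So, for a constant $C_2=C_2(q,V,c)>0$, every regular $A$ with $\det S_M\ge1$ satisfies
$$w(M)/w(M_o)\ge e^{-C_2n}(1+\epsilon l)^{-(n-l)/2}.\tag{15}$$

By (3) and (11), for large $n$,
$$L_l\ge\tfrac12(n-l)\log(1+\epsilon l)+(C_2+2)n .\tag{16}$$
Replace $l$ by the smallest positive integer satisfying (16). We still have $l\le K-s$ and $s=o(l)$.

Suppose $\epsilon\le1$. Minimality, $L_l\le L_{l-1}+\log p$ and $s\log p=o(n)$ give
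$$L_l\le\tfrac12(n-m)\log(1+\epsilon l)+(C_2+3)n .$$
For $k\le l$ we have $L_k\le k\log(ep/k)\le(k/l)L_l+l$. For $l<k\le m$ we have $L_k\le L_l+s\log p$. By concavity of the logarithm, (12) holds with $C_0=C_2+4$.

Set $\epsilon_0=\min\{1,\epsilon_1(c,1,C_2+4)\}$. By Lemma B.1 and (F3), each $A$ is regular and has $\det S_M\ge1$ with probability tending to one, uniformly in $A$. By Markov's inequality, with high probability at least half of the $\binom{p-s}l\ge2^{-l}e^{L_l}$ sets have both properties. By (15) and (16), their total weight is at least $2^{-l-1}e^{2n}w(M_o)$. Hence $r_{\epsilon,K}\to0$.

#### Part (ii), Case 3: $\rho\ge4$ and $0<u<\infty$

Here we find one exceptional superset. We have $l\to\infty$, $m\log p=O(n)$, $m=o(n)$ and $\epsilon\to0$. In particular, (12) holds for some $C_0$.

Take $\phi=\phi_u$. Choose $x>u\phi$ so close to $u\phi$ that
$$2\mathcal K:=\mathcal I(\phi)+\log(1+x)<(1+\eta/2)F(u).$$
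Put $v=\phi/(1+x)$ and $a=\sqrt{\phi-v}$, so that $2\mathcal K=a^2+\mathcal I(v)$. Since $x>u\phi$, we can choose $t>0$ and $\kappa\in(0,1)$ with
$$\frac{4u}{1+x}<\kappa t^2<t^2<\frac{4x}{\phi(1+x)}=\Big(\frac{2a}\phi\Big)^2 .\tag{17}$$
Define $\mathcal B$ with $\tau=t/\sqrt l$ and $\zeta=n^{-1/2}$.

Let $N=\lceil e^{n\mathcal K/l}\rceil$. From (11) and $L_l\le l\log(ep/l)$, we get $lN\le p-s$ for large $n$. Fix $l$ disjoint groups of $N$ false predictors. Let $\mathcal A$ consist of the sets containing one predictor from each group, so $|\mathcal A|=N^l=e^{n\mathcal K+o(n)}$.

Write $y=U_{1\cdot}$ and $\xi_D=|D|^{-1/2}\sum_{j\in D}x_j$, and define the target set
$$\mathcal T=\{ay+\sqrt v\,g:\ \|g\|^2=n,\ g\perp y\}.$$

*Step 1: some $\xi_A$ is within $o(\sqrt n)$ of $\mathcal T$.* Condition on $U$, with $|\|y\|^2-n|\le n^{2/3}$. All error terms in this step are deterministic and uniform over such $U$.

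Under the planted law $Q_A$, let the columns of $X_A$ be independent, the $i$th having law
$$N\big(ay_i\mathbf 1/\sqrt l,\ I-(1-v)\mathbf 1\mathbf 1^\top/l\big).$$
The other rows keep their original law. For $D\subseteq A$ of size $k\ge1$, put $v_k=1-(1-v)k/l$. The likelihood ratio of $X_D$ under $Q_A$, relative to the original law, is $f_D$, where
$$\log f_D=-\frac n2\log v_k-\frac{\|\xi_D-a\sqrt{k/l}\,y\|^2}{2v_k}+\frac{\|\xi_D\|^2}2 .\tag{18}$$
Set $f_\emptyset=1$.

Under $Q_A$, we have $\xi_D=a\sqrt{k/l}\,y+\sqrt{v_k}\,g_D$ with $g_D$ standard Gaussian. Let $\mathcal G_A$ be the event that $\|g_D\|^2=n+o(n)$ and $\langle g_D,y\rangle=o(n)$ for all nonempty $D\subseteq A$. There are only $2^l=e^{o(n)}$ subsets, so the error terms can be chosen to make $Q_A(\mathcal G_A)\to1$. On $\mathcal G_A$, convexity of $\mathcal I$ gives
$$\log f_D=\frac n2\Big\{\frac{a^2k}l+\mathcal I(v_k)\Big\}+o(n)\le\frac kl\,n\mathcal K+o(n)\le k\log N+o(n).$$

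Let $\mathcal Z=N^{-l}\sum_{A\in\mathcal A}f_A1_{\mathcal G_A}$. Under the original law, $E\mathcal Z\to1$. Suppose $A\cap A'=D$ has size $k$. Given $X_D$, the ratios $f_A$ and $f_{A'}$ are independent, each with mean $f_D$. Therefore
$$E[f_Af_{A'};\mathcal G_A\cap\mathcal G_{A'}]\le E[f_D^2;\,f_D\le N^ke^{o(n)}]\le N^ke^{o(n)} .$$
For given $A$ and $D$ there are at most $N^{l-k}$ choices of $A'$. Hence $E\mathcal Z^2\le2^le^{o(n)}$, and Cauchy–Schwarz gives $P(\mathcal Z>0)\ge e^{-o(n)}$.

On $\{\mathcal Z>0\}$, the function $\Phi(X)=\min_{A\in\mathcal A}\operatorname{dist}(\xi_A,\mathcal T)$ is $o(\sqrt n)$. This function is $1$-Lipschitz, so Gaussian concentration gives $P(|\Phi-E\Phi|\ge z)\le2e^{-z^2/2}$. It follows that $E\Phi=o(\sqrt n)$. Hence $\Phi\le\varrho_n\sqrt n$ with high probability, for a deterministic $\varrho_n\to0$.

*Step 2: all such sets are regular.* Remove the conditioning on $U$. Call $A$ *aligned* if $|\|y\|^2-n|\le n^{2/3}$ and $\operatorname{dist}(\xi_A,\mathcal T)\le\varrho_n\sqrt n$. By (18), an aligned set has $f_A=e^{n\mathcal K+o(n)}$.

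Under $Q_A$ with $U$ integrated out, the columns of $X$ are independent $N(0,\Gamma)$ as in Lemma B.1, because $a^2+v=\phi$. Thus
$$\sum_{A\in\mathcal A}P(A\text{ is aligned and not regular})\le N^le^{-n\mathcal K+o(n)}e^{-c_1n}\to0 .$$
By (F2) and (F3), $P(\det S_M<1)\le q(2e/n)^{n/4}$ for each $A$, which is $o(1/|\mathcal A|)$. So, with high probability, some $A$ is aligned and regular and has $\det S_M\ge1$.

*Step 3: this set outweighs $M_o$.* For every fixed $z\in\mathbb R$, alignment gives
$$\|y-z\xi_A\|^2/n=1-2az+\phi z^2+o(1).$$
Taking $z=a/\phi$ shows that $(S_M)_{11}\le n\{(1+x)^{-1}+o(1)\}$. Since $2\epsilon l\to4u$, (17) implies (13).

By (R1), $s=o(l)$ and $m=o(n)$, we have, uniformly on $\mathcal B$,
$$\|E_{1\cdot}X_M-t\xi_A\|=o(\sqrt n),\qquad \|E_{i\cdot}X_M\|=o(\sqrt n)\quad(i\ge2).$$
Also $\|U_{i\cdot}\|^2=n+o(n)$ with high probability. So (14) gives
$$w(M)/w(M_o)\ge e^{-o(n)}(1-2at+\phi t^2)^{-n/2}.$$
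By (17), $0<t<2a/\phi$, so $1-2at+\phi t^2<1$ and the right side tends to infinity. This completes the proof of Theorem 3.9. $\square$
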